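# An Optimal Entropy Bound for Autoencoders with Lipschitz Decoders, and When They Beat PCA on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study autoencoders with an arbitrary encoder, a Lipschitz decoder, and a latent code of bounded variance. We find the best possible lower bound on their generalization error in terms of these constraints, the dimensions, and the differential entropy of the data. For Gaussian data with any covariance, in any dimension, we give a necessary and sufficient eigenvalue condition under which no nonlinear autoencoder improves on shrunken PCA. On the nonlinear side, we compute the optimal error asymptotically for white noise with or without sufficiently strong spikes, when the latent dimension is large but much smaller than the input dimension. This optimum is attained by PCA together with an explicit polynomial decoder taken from spin glass theory. Finally, the entropy bound is asymptotically attained by every i.i.d. source on the unit cube with finite entropy, when first the Lipschitz constant and then the dimensions tend to infinity, with $l/d$ converging to a limit in $(0,1)$.

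## 1. Background: Autoencoders

Let $X\sim\mathcal D$ be a random vector in $\mathbb R^d$ with finite second moment, and let $1\le l<d$. An autoencoder consists of a measurable encoder $f:\mathbb R^d\to\mathbb R^l$ and a $K$-Lipschitz decoder $g:\mathbb R^l\to\mathbb R^d$. Its latent code is $Y=f(X)$, and its **generalization error** is $\mathbb E\|X-g(Y)\|^2$.

A Lipschitz bound is only meaningful once the scale of the code is fixed. Write $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$.

- An autoencoder has **budget** $B>0$ if $K^2\operatorname{Var}(Y)\le B$. We write $\mathcal E(\mathcal D,l,B)$ for the infimum of the error over all such autoencoders.
- A sigmoidal encoder has $Y\in[0,1]^l$, and so has budget $K^2l/4$. We write $\mathcal E_\square(\mathcal D,l,K)$ for the infimum of the error when $Y\in[0,1]^l$ and $g$ is $K$-Lipschitz.

In the definition of $\mathcal E$, we may rescale and translate the latent space so that $K=1$, $\mathbb EY=0$ and $\mathbb E\|Y\|^2\le B$. Logarithms are natural, and $h$ denotes differential entropy.

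## 2. Compression, Nonlinearity, and Generalization

Venkatasubramanian, Moushegian, Aloui and Tarokh [1] sought a lower bound on the generalization error in terms of $d$, $l$, $K$ and $h(X)$. Such a bound can rule out architectures before training. They obtained one by injecting noise into the code. In their practical regime it is positive only for $l<d/2$, where it decays like $K^{-2l/(d-2l)}$.

Their work raises three questions. What is the best bound of this kind? When does a nonlinear decoder help? How much can it gain? Our answers all come from one inequality, Theorem 1.

- **The best bound (Theorem 2).** For every $d,l,B,h$ we compute the minimum of $\mathcal E$ over distributions on $\mathbb R^d$ with entropy $h$. We do the same for $\mathcal E_\square$. Both minima are positive for every $l<d$.
- **When nonlinearity helps (Theorem 3).** For Gaussian data with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $\lambda_l>0$, the best affine decoder is PCA shrunk by a factor $c$ that the budget determines. It is optimal among all Lipschitz decoders **if and only if**
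$$\lambda_{l+1}\le(1-c)\lambda_l .$$
- **How much it gains (Theorem 4).** For white Gaussian data with $l\to\infty$, $d/l\to\infty$ and budget $lc^2/(1-c)$, the optimal explained variance per latent coordinate tends to
$$c+\log\frac1{1-c}.$$
An affine decoder never exceeds $1$. The theorem also allows strong spikes of arbitrary size.
- **Non-Gaussian data (Theorem 5).** For i.i.d. coordinates on $[0,1]$ with finite entropy, the ratio of the optimal error to our bound tends to $1$. The limit is taken first in the Lipschitz constant and then in the dimensions, with $l/d\to r\in(0,1)$.

**Earlier work.**

- Lee and Raginsky [2] bound the error of Lipschitz decoders by covering the latent space and applying rate–distortion theory. Covering arguments already give the order $K^{-2l/(d-l)}$, and we do not claim that exponent as new. Their losses prevent exact conclusions such as Theorems 2–4.
- PCA is optimal among linear autoencoders [3]. Sharp results are also known for particular nonlinear architectures [4, 5] and for autoencoders that reuse one forward map [6]. Here the optimization is over all Lipschitz decoders.
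- The instability of unconstrained principal curves goes back to Duchamp and Stuetzle [7]. The perturbation in Theorem 3 is of the same type. The construction in Theorem 5 follows Shannon's idea of space-filling modulation [8].
- Our starting tool is Mourtada's theorem that the Wills functional decreases under contractions [9]. Lemma 1 is a weighted version of it. Aishwarya and Li [10] prove a related comparison for entropies.
- Theorem 4 uses the ground state formula for spherical spin glasses [11, 12]. The new point is that one particular spin glass meets a converse valid for every Lipschitz decoder.

## 3. Background: Information Theory and Gaussian Tools

We use three standard facts.

- **Gibbs' inequality.** If $\mathbb E\Psi(X)>-\infty$, then $h(X)+\mathbb E\Psi(X)\le\log\int e^{\Psi}$.
- **Gaussian concentration.** If $Z$ is standard Gaussian, $F$ is $a$-Lipschitz and $\mathbb EF(Z)=0$, then $\mathbb Ee^{F(Z)}\le e^{a^2/2}$.
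- **Kirszbraun's theorem.** A Lipschitz map from a subset of $\mathbb R^l$ to $\mathbb R^d$ extends to $\mathbb R^l$ with the same constant.

## 4. Lower Bound from Gaussian Comparison

Injecting noise into the code, as in [1], creates a cross-term that is costly to bound. We instead interpolate between noise in the output space and noise in the latent space. This loses nothing when the decoder is a linear isometry.

**Lemma 1 (comparison).** Let $T\subseteq\mathbb R^l$ be closed, $g:T\to\mathbb R^d$ be 1-Lipschitz, $w:T\to\mathbb R$ be continuous, and $s>0$. Then
$$\int_{\mathbb R^d}\sup_{y\in T}e^{w(y)-\|x-g(y)\|^2/2s}\,dx\;\le\;(2\pi s)^{\frac{d-l}2}\int_{\mathbb R^l}\sup_{y\in T}e^{w(y)-\|z-y\|^2/2s}\,dz .$$

*Proof.* By scaling, take $s=1$. By continuity and monotone convergence, it suffices to treat a finite set $T=\{y_j\}$. Put $g_j=g(y_j)$. Let $Z\in\mathbb R^d$ and $Z'\in\mathbb R^l$ be independent standard Gaussians, and define
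$$R_j(t)=w(y_j)+\sqrt t\,\langle Z,g_j\rangle+\sqrt{1-t}\,\langle Z',y_j\rangle-\tfrac t2\|g_j\|^2-\tfrac{1-t}2\|y_j\|^2 .$$
After division by $(2\pi)^{d/2}$, the claim reads $\mathbb Ee^{\max_jR_j(1)}\le\mathbb Ee^{\max_jR_j(0)}$.

For $\beta>1$, let $\Phi(r)=(\sum_je^{\beta r_j})^{1/\beta}$ and $p_j=e^{\beta r_j}/\sum_ke^{\beta r_k}$. Direct differentiation gives
$$\partial_{jk}\Phi=(1-\beta)\Phi p_jp_k\le0\quad(j\ne k),\qquad \sum_k\partial_{jk}\Phi=\partial_j\Phi .$$
Set $\Delta_{jk}=\langle g_j,g_k\rangle-\langle y_j,y_k\rangle$. By Gaussian integration by parts,
$$\begin{aligned}\frac d{dt}\mathbb E\Phi(R(t))&=\frac12\sum_{j,k}\Delta_{jk}\,\mathbb E\partial_{jk}\Phi-\frac12\sum_j\Delta_{jj}\,\mathbb E\partial_j\Phi\\&=-\frac14\sum_{j\ne k}\big(\|g_j-g_k\|^2-\|y_j-y_k\|^2\big)\,\mathbb E\partial_{jk}\Phi\;\le\;0 .\end{aligned}$$
Integrate over $t$ and let $\beta\to\infty$. ∎

**Lemma 2 (entropy form).** In the setting of Lemma 1, suppose that $w$ grows at most quadratically. Let $(X,Y)$ be any pair with finite second moments and $Y\in T$. Then
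$$h(X)+\mathbb Ew(Y)-\frac{\mathbb E\|X-g(Y)\|^2}{2s}\le\frac{d-l}2\log(2\pi s)+\log\int_{\mathbb R^l}\sup_{y\in T}e^{w(y)-\|z-y\|^2/2s}\,dz .$$

*Proof.* Let $\Psi(x)=\sup_{y\in T}[w(y)-\|x-g(y)\|^2/2s]$. Then $\Psi(X)\ge w(Y)-\|X-g(Y)\|^2/2s$. Apply Gibbs' inequality and Lemma 1. ∎

Entropy only detects the fine structure of the data. Our main inequality also accounts for coarse structure, through an auxiliary variable $U$. The decoder pays for the entropy that remains given $U$, and it pays separately for the variance that $U$ explains.

**Theorem 1 (main).** Let $(X,Y,U)$ be jointly distributed with $\mathbb E\|X\|^2<\infty$ and $\mathbb E\|Y\|^2\le B$. Let $g:\mathbb R^l\to\mathbb R^d$ be 1-Lipschitz. For all $s>0$ and $c\in(0,1)$,
$$\begin{aligned}\mathbb E\|X-g(Y)\|^2\;\ge\;&2s\Big[h(X\mid U)-\frac d2\log(2\pi s)\Big]+ls\log(1-c)\\&+(1-c)\operatorname{Var}\big(\mathbb E[X\mid U]\big)-\frac{1-c}{c}\,B .\end{aligned}\tag{1}$$

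*Proof.* Put $\mu=(1-c)/c$ and $v=s/(1-c)$. Let $V\sim\mathcal N(0,vI_l)$ and $g_0=\mathbb Eg(cV)$. The point $g_0$ does not depend on the law of $(X,Y)$.

**Step 1: a family of weights.** For $a\in\mathbb R^d$, define
$$\psi(y)=\langle a,g(y)-g_0\rangle,\qquad w(y)=\frac1s\Big(\psi(y)-\frac\mu2\|y\|^2\Big).$$
We have the identity
$$\mu\|y\|^2+\|z-y\|^2=\frac1c\|y-cz\|^2+(1-c)\|z\|^2 .$$
Since $\psi$ is $\|a\|$-Lipschitz, it follows that
$$\sup_y\Big[w(y)-\frac{\|z-y\|^2}{2s}\Big]\le\frac{\psi(cz)}s+\frac{c\|a\|^2}{2s}-\frac{\|z\|^2}{2v}.$$
Because $\mathbb E\psi(cV)=0$, Gaussian concentration gives
$$\mathbb Ee^{\psi(cV)/s}\le\exp\frac{c^2\|a\|^2}{2s(1-c)} .$$
Since $c+c^2/(1-c)=1/\mu$, we conclude that
$$\log\int_{\mathbb R^l}\sup_ye^{w(y)-\|z-y\|^2/2s}\,dz\le\frac l2\log(2\pi v)+\frac{\|a\|^2}{2\mu s}.\tag{2}$$

**Step 2: the mean of the data.** Let $\bar g=\mathbb Eg(Y)$ and $X_0=X-\mathbb EX+\bar g$. Then $h(X_0)=h(X)$, and
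$$\mathbb E\|X-g(Y)\|^2=\mathbb E\|X_0-g(Y)\|^2+\|\mathbb EX-\bar g\|^2 .$$
Apply Lemma 2 to $(X_0,Y)$ with $a=\mu(\bar g-g_0)$, and use (2). This gives
$$\mathbb E\|X_0-g(Y)\|^2+\mu\mathbb E\|Y\|^2\ge2s\Big[h(X)-\frac d2\log(2\pi s)\Big]+ls\log(1-c)+\mu\|\bar g-g_0\|^2 .$$
Minimizing over $\bar g$ shows that
$$\|\mathbb EX-\bar g\|^2+\mu\|\bar g-g_0\|^2\ge(1-c)\|\mathbb EX-g_0\|^2 .$$
Therefore
$$\begin{aligned}\mathbb E\|X-g(Y)\|^2+\mu\mathbb E\|Y\|^2\ge\;&2s\Big[h(X)-\frac d2\log(2\pi s)\Big]+ls\log(1-c)\\&+(1-c)\|\mathbb EX-g_0\|^2 .\end{aligned}\tag{3}$$

**Step 3: conditioning.** Apply (3) to the conditional law of $(X,Y)$ given $U$, and average. The same point $g_0$ appears for every value of $U$, and
$$\mathbb E\|\mathbb E[X\mid U]-g_0\|^2\ge\operatorname{Var}(\mathbb E[X\mid U]).$$
This proves (1). ∎

For Gaussian data, the inequality takes the form of reverse water-filling with two water levels.

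**Corollary 1 (Gaussian data).** Let $\mathcal D$ be Gaussian with covariance eigenvalues $\lambda_i$. For $s>0$, $c\in(0,1)$ and $v=s/(1-c)$,
$$\mathcal E(\mathcal D,l,B)\ge\sum_{i=1}^d\rho(\lambda_i)-ls\log\frac vs-\frac{1-c}cB,$$
where
$$\rho(\lambda)=\begin{cases}\lambda,&\lambda\le s,\\ s+s\log(\lambda/s),&s\le\lambda\le v,\\ (1-c)\lambda+s\log(v/s),&\lambda\ge v.\end{cases}$$

*Proof.* Center $X$ and work in its eigenbasis. On an extended probability space, write $X=U+X'$ with independent Gaussian summands, where $U$ has diagonal covariance with entries $(\lambda_i-v)_+$. Let $Z$ be a centered Gaussian vector, independent of $(X,Y,U)$, with diagonal covariance entries $(s-\lambda_i)_+$. Then
$$\mathbb E\|X+Z-g(Y)\|^2=\mathbb E\|X-g(Y)\|^2+\sum_i(s-\lambda_i)_+ .$$
Given $U$, the vector $X+Z$ is Gaussian with mean $U$, and its variances are the $\lambda_i$ clipped to $[s,v]$. Apply Theorem 1 to $(X+Z,Y,U)$ and collect the terms for each $i$. ∎

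## 5. Properties of the Lower Bound: The Optimal Entropy Bound

Write $n=d-l$ and $B=lu^2$ with $u>0$. For $h\in\mathbb R$, let $t>0$ be the unique solution of
$$h=\frac l2\log\big(2\pi e(u+t)^2\big)+\frac n2\log\big(2\pi e\,t(u+t)\big).$$
Define
$$\mathcal F(d,l,B,h)=lt^2+n\,t(u+t),$$
$$\mathcal F_\square(d,l,K,h)=\sup_{s>0}\;2s\Big[h-\frac n2\log(2\pi s)-l\log\big(K+\sqrt{2\pi s}\big)\Big].$$

**Theorem 2 (optimal bound).** Let $1\le l<d$, $B>0$, $K>0$ and $h\in\mathbb R$. Over all distributions on $\mathbb R^d$ with finite second moment and entropy $h$,
$$\min_{\mathcal D}\mathcal E(\mathcal D,l,B)=\mathcal F(d,l,B,h),\qquad\min_{\mathcal D}\mathcal E_\square(\mathcal D,l,K)=\mathcal F_\square(d,l,K,h).$$
Both quantities are strictly positive, and both minima are attained with a linear decoder.

*Proof.* **Bounded variance.** Apply Theorem 1 with $U$ constant, $c=u/(u+t)$ and $s=t(u+t)$. For these values,
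$$h=\frac d2\log(2\pi es)-\frac l2\log(1-c).$$
The right side of (1) is therefore $ds-ltu=\mathcal F$.

For equality, take independent centered Gaussian coordinates, $l$ of variance $(u+t)^2$ and $n$ of variance $t(u+t)$. This distribution has entropy $h$. The code $Y=c(X_1,\dots,X_l)$ has variance $lu^2$, and the decoder $g(y)=(y,0)$ has error $\mathcal F$.

**Latent cube.** Rescale so that $g$ is 1-Lipschitz on $T=[0,K]^l$, and apply Lemma 2 with $w=0$. The integral there equals $(K+\sqrt{2\pi s})^l$, which gives the lower bound. It is positive for small $s$.

For equality, take the density proportional to $\exp(-\operatorname{dist}(x,T\times\{0\})^2/2s)$. Its normalizing constant is
$$C_s=(2\pi s)^{n/2}\big(K+\sqrt{2\pi s}\big)^l,$$
and its entropy is $\log C_s+\mathbb E\operatorname{dist}^2/2s$. The last term lies in $[n/2,d/2]$, so the entropy runs continuously from $-\infty$ to $\infty$ as $s$ varies. Choose $s$ so that it equals $h$. Projection onto $T\times\{0\}$ then has error $2s(h-\log C_s)\le\mathcal F_\square$. ∎

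The positivity threshold $l=d/2$ in [1] therefore comes from the method of proof. For fixed $d,l,h$, the definitions give
$$\begin{aligned}\mathcal F&=(1+o(1))\,\frac n{2\pi e}\Big(\frac{e^h}{(2\pi eu^2)^{l/2}}\Big)^{2/n}&&(u\to\infty),\\ \mathcal F_\square&\ge(1-o(1))\,\frac n{2\pi e}\Big(\frac{e^h}{K^l}\Big)^{2/n}&&(K\to\infty).\end{aligned}\tag{4}$$
For the second line, take $s=(e^h/K^l)^{2/n}/(2\pi e)$.

## 6. Properties of the Lower Bound: The Linear Regime

Let $X$ be a centered Gaussian vector, written in its eigenbasis, with $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $\lambda_l>0$. Set
$$\Lambda=\sum_{i\le l}\lambda_i,\qquad c=\min\big\{1,\sqrt{B/\Lambda}\big\}.$$
**Shrunken PCA** uses $Y=c(X_1,\dots,X_l)$ and $g(y)=(y,0)$. Its error is
$$\mathcal E_{\rm PCA}=(1-c)^2\Lambda+\sum_{i>l}\lambda_i .$$

No affine decoder does better, whatever the encoder. Indeed, its reconstructions have variance at most $B$ and lie in an affine subspace of dimension at most $l$. The projection of $X$ onto that subspace has some variance $\Lambda'\le\Lambda$. The error is then at least
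$$\sum_i\lambda_i-\Lambda'+\big(\sqrt{\Lambda'}-\sqrt B\big)_+^2,$$
which is nonincreasing in $\Lambda'$ and equals $\mathcal E_{\rm PCA}$ at $\Lambda'=\Lambda$.

**Theorem 3 (threshold for beating PCA).** For every such Gaussian distribution, every $1\le l<d$ and every $B>0$,
$$\mathcal E(\mathcal D,l,B)=\mathcal E_{\rm PCA}\quad\Longleftrightarrow\quad\lambda_{l+1}\le(1-c)\lambda_l .$$

*Proof.* **Sufficiency.** If $c=1$, the condition forces $\mathcal E_{\rm PCA}=0$. Otherwise $B=c^2\Lambda$. Apply Corollary 1 with $v=\lambda_l$ and $s=(1-c)\lambda_l$. The top $l$ eigenvalues are at least $v$, and all others are at most $s$. The logarithmic terms cancel, leaving
$$\mathcal E\ge(1-c)\Lambda+\sum_{i>l}\lambda_i-c(1-c)\Lambda=\mathcal E_{\rm PCA}.$$

**Necessity.** Write $\lambda=\lambda_l$ and $\nu=\lambda_{l+1}$, and suppose that $\nu>(1-c)\lambda$. Let $\phi$ be a triangle wave with slopes $\pm1$ and $|\phi|\le\delta$, where
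$$\delta^2<c\,(\nu-(1-c)\lambda).$$
We modify only the last latent coordinate of shrunken PCA. For small $\varepsilon>0$, put
$$c_\varepsilon=c\sqrt{1-\varepsilon^2\nu/\lambda},\qquad Y_l=c_\varepsilon X_l+\varepsilon c\,\phi'(c_\varepsilon X_l)X_{l+1}.$$
The variance of $Y_l$ is still $c^2\lambda$. Decode coordinates $l$ and $l+1$ as
$$\big(\sqrt{1-\varepsilon^2}\,Y_l,\;\varepsilon\phi(Y_l)\big).$$
This decoder is 1-Lipschitz.

The error in coordinate $l$ is
$$\big(1-\sqrt{1-\varepsilon^2}\,c_\varepsilon\big)^2\lambda+(1-\varepsilon^2)\varepsilon^2c^2\nu=(1-c)^2\lambda+\varepsilon^2\big[c(1-c)\lambda+c\nu\big]+O(\varepsilon^4).$$

For coordinate $l+1$, consider the quotient $(\phi(Y_l)-\phi(c_\varepsilon X_l))/\varepsilon$. Its absolute value is at most $c|X_{l+1}|$. It equals $cX_{l+1}$ for all small $\varepsilon$, unless $cX_l$ is a corner of $\phi$, which has probability zero. By independence and dominated convergence,
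$$\mathbb E[X_{l+1}\phi(Y_l)]=\varepsilon c\nu+o(\varepsilon).$$
The error in this coordinate is thus at most $\nu-2\varepsilon^2c\nu+\varepsilon^2\delta^2+o(\varepsilon^2)$.

The total error is at most
$$\mathcal E_{\rm PCA}+\varepsilon^2\big[c((1-c)\lambda-\nu)+\delta^2\big]+o(\varepsilon^2),$$
which is less than $\mathcal E_{\rm PCA}$ for small $\varepsilon$. ∎

Thus, if a small wiggle of this form cannot improve on PCA, then no Lipschitz decoder can. The extremal Gaussian distribution of Theorem 2 lies exactly on this threshold.

## 7. Properties of the Lower Bound: The Nonlinear Regime

We now find the optimal error for a family of spectra beyond the threshold. Define
$$G(c)=c+\log\frac1{1-c},\qquad 0<c<1 .$$

**Theorem 4 (nonlinear optimum).** Fix $c\in(0,1)$ and $\varepsilon>0$. There is a constant $C=C(c,\varepsilon)$ such that the following holds whenever $k\ge0$, $l-k\ge C$ and $d\ge Cl$. Let $\mathcal D$ be Gaussian with $k$ eigenvalues $\lambda_1,\dots,\lambda_k\ge1/(1-c)$ and $d-k$ eigenvalues equal to $1$. Let
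$$B=c^2\sum_{i\le k}\lambda_i+(l-k)\frac{c^2}{1-c}.$$
Then
$$\mathcal E_*\le\mathcal E(\mathcal D,l,B)\le\mathcal E_*+\varepsilon(l-k),$$
where
$$\mathcal E_*=(1-c)^2\sum_{i\le k}\lambda_i+(d-k)-(l-k)\,G(c).$$

The construction uses the following published result.

**Ground state formula** (Chen and Sen [11]; see also Jagannath and Tobasco [12]). Let $\xi(q)=\sum_{p=2}^{p_0}\gamma_p^2q^p$ be nonzero. Let $H_m$ be the centered Gaussian process on the unit sphere of $\mathbb R^m$ with covariance $\mathbb EH_m(\sigma)H_m(\sigma')=m\,\xi(\langle\sigma,\sigma'\rangle)$. Then
$$\lim_{m\to\infty}\frac1m\mathbb E\max H_m=\frac12\inf_\varphi\int_0^1\Big(\xi''(q)\varphi(q)+\frac1{\varphi(q)}\Big)dq,$$
where $\varphi$ ranges over positive, continuous, nonincreasing, concave functions on $[0,1]$.

By the arithmetic–geometric mean inequality, this limit is at least $\int_0^1\sqrt{\xi''}$. That is all we need. Subag [13] attains this last value by an explicit algorithm.

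**Lemma 3 (polynomial decoder).** Fix $c\in(0,1)$ and $\varepsilon>0$, and put $u^2=c^2/(1-c)$. There exist integers $m,D$ and a 1-Lipschitz map $g$ from the sphere $S\subset\mathbb R^m$ of radius $u\sqrt m$ into $\mathbb R^D$ such that $\|g\|$ is constant and, for $Z\sim\mathcal N(0,I_D)$,
$$\mathbb E\min_{y\in S}\|Z-g(y)\|^2\le D-m\,(G(c)-\varepsilon).$$

*Proof.* For $p_0\ge2$, define
$$\xi(q)=\sum_{p=2}^{p_0}\frac{(cq)^p}p,\qquad g(y)=\sqrt m\,\bigoplus_{p=2}^{p_0}\sqrt{\frac{c^p}p}\,\Big(\frac y{u\sqrt m}\Big)^{\otimes p},\qquad D=\sum_{p=2}^{p_0}m^p .$$
For $y,y'\in S$ and $q=\langle y,y'\rangle/(mu^2)$, we have $\langle g(y),g(y')\rangle=m\xi(q)$.

On $[-1,1]$ we have $1-q^p\le p(1-q)$. Also $\xi'(1)\le\sum_{p\ge2}c^p=u^2$. Hence
$$\|g(y)-g(y')\|^2=2m(\xi(1)-\xi(q))\le2mu^2(1-q)=\|y-y'\|^2,$$
so $g$ is 1-Lipschitz.

The process $\langle Z,g(y)\rangle$ is the spin glass $H_m$. As $m\to\infty$,
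$$\frac1m\Big(D-\mathbb E\min_{y\in S}\|Z-g(y)\|^2\Big)=\frac2m\mathbb E\max H_m-\xi(1)\ge2\int_0^1\sqrt{\xi''}-\xi(1)-o(1).$$
As $p_0\to\infty$,
$$\xi''(q)\uparrow\frac{c^2}{(1-cq)^2},\qquad\xi(1)\uparrow\log\frac1{1-c}-c .$$
By monotone convergence,
$$2\int_0^1\sqrt{\xi''}-\xi(1)\longrightarrow2\log\frac1{1-c}-\Big(\log\frac1{1-c}-c\Big)=G(c).$$
Choose $p_0$ large, and then $m$ large. ∎

*Proof of Theorem 4.* For the lower bound, apply Corollary 1 with $s=1$. Each spike contributes $(1-c)\lambda_i-\log(1-c)$, and every other eigenvalue contributes $1$. Moreover,
$$\frac{1-c}cB=c(1-c)\sum_{i\le k}\lambda_i+(l-k)c .$$
The resulting bound is exactly $\mathcal E_*$.

For the upper bound, center the data. Spend $k$ latent coordinates on the spikes, using $Y_i=cX_i$ and the identity decoder. This uses budget $c^2\sum_{i\le k}\lambda_i$ and has error $(1-c)^2\sum_{i\le k}\lambda_i$.

Take $m,D,g$ from Lemma 3 with tolerance $\varepsilon/2$. Apply $\lfloor(l-k)/m\rfloor$ copies of this decoder, with nearest-point encoders, to disjoint groups of $D$ unit-variance coordinates. There are enough coordinates if $C\ge1+D/m$. Reconstruct all remaining coordinates as zero.

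The combined decoder is 1-Lipschitz and extends to $\mathbb R^l$. The copies use budget at most $(l-k)u^2$. Fewer than $m$ latent coordinates are unused, so the error is at most
$$\mathcal E_*+\frac\varepsilon2(l-k)+mG(c).$$
Take $C\ge2mG(c)/\varepsilon$ as well. ∎

**Corollary 2 (white noise).** Fix $u>0$, and let $c\in(0,1)$ solve $c^2/(1-c)=u^2$. Let $l\to\infty$ and $d/l\to\infty$. Then
$$\frac{d-\mathcal E(\mathcal N(0,I_d),l,lu^2)}l\longrightarrow G(c).$$
Moreover, every sequence of distributions with $\mathbb E\|X\|\ge(1-o(1))\sqrt d$ satisfies
$$\mathcal E(\mathcal D,l,lu^2)\le\mathbb E\|X\|^2-l\,(G(c)-o(1)).$$

*Proof.* The first claim is Theorem 4 with $k=0$.

For the second, let $\Gamma\subset\mathbb R^d$ be the image of the product of latent spheres in the construction above. All points of $\Gamma$ have the same squared norm $b=O(l)$. Put $M(x)=\max_{z\in\Gamma}\langle x,z\rangle$. For standard Gaussian $Z$, the construction gives
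$$2\mathbb EM(Z)-b\ge l\,(G(c)-\varepsilon).$$
For a uniformly random orthogonal matrix $Q$,
$$\mathbb E_QM(Qx)=\frac{\|x\|}{\mathbb E\|Z\|}\,\mathbb EM(Z)\ge\frac{\|x\|}{\sqrt d}\,\mathbb EM(Z).$$
Some rotation of the decoder therefore has error at most
$$\mathbb E\|X\|^2-2(1-o(1))\,\mathbb EM(Z)+b .$$
Let $\varepsilon\to0$. ∎

At $u=1$, shrunken PCA explains one unit of variance per latent coordinate, while the optimum is $G((\sqrt5-1)/2)\approx1.58$. The second claim shows that the same gain is available for all centered, unit-variance i.i.d. data.

## 8. Properties of the Lower Bound: The High-Resolution Regime

The extremal distributions of Theorem 2 are special, and they are not supported on $[0,1]^d$. We now show that the bound is nevertheless asymptotically exact for every i.i.d. source on that cube with finite entropy.

Let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$, and let $\vartheta_n$ be the least density of a covering of $\mathbb R^n$ by equal balls. Rogers [14] proved that $\vartheta_n=O(n\log n)$. We continue to write $n=d-l$, and $|\cdot|$ denotes volume.

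**Lemma 4 (parallel sheets).** Let $\Omega\subset\mathbb R^l$ be a convex body, and let $A\subset\mathbb R^d$ be a finite union of cubes from one grid. For all large $K$, there is a $K$-Lipschitz map $g:\Omega\to\operatorname{conv}A$ whose image comes within $\delta$ of every point of $A$, where
$$\delta^n=\frac{2\vartheta_n|A|}{\omega_nK^l|\Omega|}.$$

*Proof.* We construct a 1-Lipschitz map on $K\Omega$. Let $\eta$ be the side of the grid. For a large integer $j$, split $A$ into
$$N=\frac{|A|}{\eta^l(\eta/j)^n}$$
boxes $E\times E'$, where $E\subset\mathbb R^l$ is a cube of side $\eta$ and $E'\subset\mathbb R^n$ is a cube of side $\eta/j$. Put $\gamma=\operatorname{diam}E'=\sqrt n\,\eta/j$.

As $K\to\infty$, each $E'$ can be covered by $M^l$ balls of radius $\delta$ with centers $z_i\in E'$, where $M$ is an integer and
$$M^l=(1+o(1))\,\frac{\vartheta_n(\eta/j)^n}{\omega_n\delta^n}.$$
It suffices for the image to contain all the sheets $E\times\{z_i\}$.

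**One box.** Arrange $M^l$ latent cubes of side $\eta$ in a grid with gaps of width $\gamma$. Let $\tau:\mathbb R\to[0,\eta]$ have alternating slopes $+1$ and $-1$ on the successive intervals of length $\eta$, and let it be constant on the gaps. Map the $i$-th latent cube onto $E\times\{z_i\}$ by
$$y\mapsto\big(e+(\tau(y_1),\dots,\tau(y_l)),\;z_i\big),$$
where $e$ is the lowest corner of $E$.

If $y$ and $y'$ lie in different latent cubes, then some coordinate $a$ satisfies
$$|\tau(y_a)-\tau(y'_a)|+\gamma\le|y_a-y'_a|.$$
Since the centers $z_i$ are within $\gamma$ of each other, the map is 1-Lipschitz.

**All boxes.** Give each box its own latent cell of side $M(\eta+\gamma)+\operatorname{diam}A$. Arrangements in different cells are then at distance at least $\operatorname{diam}A$, so the combined map is 1-Lipschitz. The $N$ cells have total volume
$$(1+o(1))\,(1+\sqrt n/j)^l\,K^l|\Omega|/2 .$$
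For large $j$ and then large $K$, this is less than $\frac23|K\Omega|$. Since $N\to\infty$ with $j$, the cells can also be made arbitrarily small relative to $K\Omega$. They therefore fit on a grid inside $K\Omega$. Extend the map by Kirszbraun's theorem and project onto $\operatorname{conv}A$. ∎

**Theorem 5 (attainment for i.i.d. data).** Let the coordinates of $X$ be i.i.d. with a fixed density on $[0,1]$ of finite entropy $h_1$, and put $h=dh_1$. If $l/d\to r\in(0,1)$, then
$$\lim_{d\to\infty}\limsup_{B\to\infty}\frac{\mathcal E(\mathcal D,l,B)}{\mathcal F(d,l,B,h)}=1,\qquad\lim_{d\to\infty}\limsup_{K\to\infty}\frac{\mathcal E_\square(\mathcal D,l,K)}{\mathcal F_\square(d,l,K,h)}=1 .$$

*Proof.* Both ratios are at least $1$ by Theorem 2.

For the first upper bound, let $\Omega$ be the ball of radius $\sqrt l$ and put $K=u=\sqrt{B/l}$. For the second, let $\Omega=[0,1]^l$. By (4) and Stirling's formula, in both cases it suffices to achieve the error
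$$\mathcal T=\frac n{2\pi e}\Big(\frac{e^h}{K^l|\Omega|}\Big)^{2/n}$$
up to a factor that tends to $1$ as $d\to\infty$.

Fix $\varepsilon>0$. Partition $[0,1]$ into $J$ equal dyadic intervals, with $J$ so large that the entropy $H_J$ of the quantized coordinate satisfies $H_J-\log J\le h_1+\varepsilon$. By the law of large numbers, the typical grid cubes form a set $A\subseteq[0,1]^d$ with
$$\mathbb P(X\notin A)\to0,\qquad|A|\le e^{h+2\varepsilon d}.$$

Choose disjoint convex bodies $\Omega_1,\Omega_2\subset\Omega$, each of volume at least $|\Omega|/3$. Apply Lemma 4 to $(\Omega_1,A)$ and to $(\Omega_2,[0,1]^d)$. The images are bounded and the domains are a positive distance apart, so the union of the two maps is $K$-Lipschitz for large $K$. Extend it to $\mathbb R^l$ and use the nearest-point encoder with values in $\Omega$.

We have $\vartheta_n^{1/n}\to1$ and $\omega_n^{-2/n}\sim n/(2\pi e)$. For large $K$, the error is therefore at most
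$$(1+o_d(1))\Big[e^{4\varepsilon d/n}+\mathbb P(X\notin A)\,e^{-2h/n}\Big]\mathcal T .$$
Both $d/n$ and $|h|/n$ stay bounded. Let $d\to\infty$, and then let $\varepsilon\to0$. ∎

## 9. Conclusion

**Takeaways**

- **Theory.** The functions $\mathcal F$ and $\mathcal F_\square$ are the best error bounds that depend only on the dimensions, the entropy, and the respective Lipschitz and latent constraints. They are positive for every bottleneck $l<d$.
- **Regimes.** For Gaussian data under a variance budget, the condition $\lambda_{l+1}\le(1-c)\lambda_l$ decides exactly whether PCA is optimal. For white noise with strong spikes and $1\ll l-k\le l\ll d$, PCA together with a polynomial decoder is asymptotically optimal.
- **Practice.** Given a lower bound on the entropy, Theorem 2 can replace the bound of [1] for pruning architectures, now also when $l\ge d/2$. For Gaussian data, Theorem 3 tells from the spectrum alone whether a search over nonlinear decoders can help.

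**Limitations.** Our constructions are Lipschitz maps, and we make no claim about the size of networks that realize them or about training. Beyond the PCA threshold, the exact optimum for a general Gaussian spectrum remains open, as does the white-noise optimum at fixed $u$ and fixed $l/d>0$. Corollary 1 gives a lower bound in both cases.
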